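# Price timing in node-based multipath congestion control: an exponential obstruction and a globally convergent protocol

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study fluid networks in which sources respond to a congestion price and routers split traffic per destination, accounting for the time that traffic and prices need to cross each link.**

**Suppose first that node prices travel upstream as in a distance-vector protocol. For every even $n\ge2$ we construct a network with $18n+12$ nodes, in- and out-degrees at most three, and paths of at most seven hops. Consider any linearizable link and router laws that have the integral action needed for exact optimality and that treat symmetric elements alike. They make the optimum linearly unstable unless their anticipation times add up to at least $2^{n+2}$ one-hop round trips. Lowering the gains does not help.**

**We then change the timing: each link posts its price one maximal round-trip time $T$ in advance. Assume constant known delays, acyclic forwarding graphs with paths of at most $H$ hops, and concave utilities with slope at most one. For all source and router gains up to $1/(16HT)$, the flows converge globally to the set of exact optima. We also bound the time spent away from optimality after a cold start, with no explicit dependence on the size of the network.**

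## I. Introduction

Congestion control can be designed as a distributed solution of a utility maximization problem [1], [2]. When traffic may use several routes, controlling one rate per path requires exponentially many variables. Paganini [3] avoided this by combining congestion control with the routing scheme of Gallager [4]. Each router keeps split ratios for each destination, and tells its upstream neighbors the average price of reaching that destination.

The convergence theorems of [3] treat these node prices as available instantly. For the capacity-constrained problem they also treat link prices as infinitely faster than routing. The proposed implementation carries node prices in routing announcements and adapts the routes slowly. Paganini and Mallada [5], [6] later showed that gradient routing can oscillate against dual link prices, and added anticipative (derivative) action. This gives local stability in any topology, and a global result for parallel links. Price propagation is again instantaneous in these analyses.

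Single-path theory sets a higher standard: fixed local rules that are stable for every topology and capacity, in the presence of delay [7], [8], [9]. For path-based multipath control there are local results of this kind, for penalized or modified versions of the problem [10], [11], [12]; global robustness to delay is studied in [13]. We ask whether the node-based architecture can meet this standard while solving the exact problem. The answer depends on the timing of the prices.

- *With distance-vector timing it cannot* (Theorem 3). This holds for linearizable laws of any order that have integral action and respect the symmetry of the network. The anticipation time they need grows exponentially with the number of nodes, although degree, hop count, delay and capacity stay bounded. The cause is that the round trip between a router and a link depends on their distance.
- *With all these round trips made equal it can, and globally* (Theorem 9). We give a protocol with the same routing variables, in which links post prices ahead of time. It needs constant known delays, acyclic forwarding and a bound on marginal utility. Its gain condition involves only the hop count and the round-trip time, and sources and routers need no separation of time scales. Theorem 10 gives an explicit convergence time.

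We know of no earlier result of either kind for this architecture. Backpressure methods such as [14] reach the exact optimum with local variables, but they use per-destination backlogs in place of split ratios. The node-based scheme of [15] has a different, stochastic equilibrium. Loss of stability in large networks is known for high-order consensus [16], where it is caused by small Laplacian eigenvalues.

Several of our ingredients are borrowed. Equal round trips underlie the linear analyses in [7], [8], [9], and exponentially ill-conditioned 0–1 matrices are classical [17]. Our router law is a replicator equation, as in [18]. Our link law is the method of multipliers [19], a form of the anticipative pricing in [6]. The convergence proof uses passivity with a Popov multiplier [20], [21], and an entropy weighted by optimal flows, as in online Markov decision problems [22].

## II. Problem formulation

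A link $l=(i,j)$ has capacity $c_l>0$. Traffic crosses it in time $\tau_l\ge0$, and a message returns from $j$ to $i$ in time $\sigma_l>0$. Commodity $k$ sends at rate $x^k$ from $s(k)$ to $d(k)$. Its utility $U_k$ is increasing and concave on $[0,\infty)$, with a locally Lipschitz derivative.

Each destination $d$ has an acyclic *forwarding graph*, which lists the permitted next hops. Let $\mathcal P_k$ be the nonempty set of paths of commodity $k$ in this graph. We discard arcs and links that lie on no such path. Fix $H$ and $T$ such that every path $P$ has at most $H$ links and
$$\sum_{l\in P}(\tau_l+\sigma_l)\le T.$$

Unrestricted routing is obtained by taking pairs (node, remaining hops) as the vertices of the forwarding graph, with $H$ the number of nodes minus one. Routers then keep splits for each value of a hop counter. Everything below applies, with sums over $l\in P$ and $P\ni l$ counting repetitions.

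Node $i$ holds split ratios $\alpha_{ij}^d\ge0$ with $\sum_j\alpha^d_{ij}=1$. Traffic obeys
$$y_{ij}^d(t)=\alpha_{ij}^d(t)\,x_i^d(t),\qquad y_l=\sum_d y_l^d, \tag{1}$$
$$x_j^d(t)=\sum_{k:\,s(k)=j,\ d(k)=d}x^k(t)+\sum_{(i,j)}y_{ij}^d(t-\tau_{ij}). \tag{2}$$
As usual in these fluid models, overload does not delay or thin the traffic. Path variables appear in the analysis only.

*Problem 1 (SYSTEM):* Maximize $\sum_kU_k(x^k)$ over path flows $f_P\ge0$, where $x^k=\sum_{P\in\mathcal P_k}f_P$, subject to $y_l=\sum_{P\ni l}f_P\le c_l$.

Let $U^*$ be the optimal value. A feasible $f^*$ is optimal if and only if there are prices $p_l^*\ge0$ such that, with $\rho_P^*=\sum_{l\in P}p_l^*$,
$$p_l^*(c_l-y_l^*)=0,\qquad \rho_P^*\ge U_k'(x^{k*})\ \ (P\in\mathcal P_k),\ \text{ with equality if } f_P^*>0. \tag{3}$$

## III. An obstruction for distance-vector prices

Each link sets a price $p_l$. When the node prices of [3] are announced hop by hop, they satisfy $q_d^d=0$ and
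$$q_i^d(t)=\sum_j\alpha_{ij}^d(t)\,\big[p_{ij}(t)+q_j^d(t-\sigma_{ij})\big]. \tag{4}$$

### A. A family of networks

Fix $n\ge1$ and put $N=3n+2$. Take $N$ *bottleneck* links, named $a_0,b_0$ and $a_i,b_i,e_i$ for $1\le i\le n$. Consider the $N$ *routes*
$$(a_0,b_0),\quad(b_0,a_0,a_n),\quad(a_i,b_i),\quad(b_i,e_i),\quad(e_i,a_i,a_{i-1})\qquad(1\le i\le n).$$
The bottlenecks have disjoint endpoints. Whenever $l'$ follows $l$ on a route, join the head of $l$ to the tail of $l'$ by a new link.

Make two copies of this graph, labeled $+$ and $-$. For each route $k$ add a source node, linked to the start of that route in both copies, and a destination node, linked from its end in both copies. Call the result $\mathcal G_n$. It has $18n+12$ nodes, and its in- and out-degrees are at most three.

The connections between bottlenecks form the directed cycle $a_0\to a_n\to a_{n-1}\to\dots\to a_1\to a_0$, with one further directed cycle attached at each $a_i$. In such a graph simple paths are unique. So each commodity has exactly two simple paths in $\mathcal G_n$, one in each copy, and they have at most seven hops. These two paths form its forwarding graph, and only its source node has a routing choice.

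Give the links $a_i$ capacity 3 and all other links capacity 2. All links have the same delays $\tau$ and $\sigma$. Let $U_k(x)=\frac{m_k}{3}\log(1+x)$, where $m_k\in\{2,3\}$ is the number of bottlenecks on route $k$.

Each $a_i$ lies on three routes and every other bottleneck on two. Hence (3) holds with $x^k=2$, all splits equal to $1/2$, price $1/9$ on the bottlenecks, and price zero elsewhere.

Index each route by its first bottleneck. Let $B(z_1,z_2,z_3)$ be the $N\times N$ matrix whose $(l,k)$ entry is $z_m$ if $l$ is the $m$-th bottleneck of route $k$, and zero if $l$ is not on that route.

*Lemma 1:* With $\zeta=z_2/z_1$ and $\mu=z_3/z_1$,
$$\det B=z_1^N\Big[(1+\zeta^3)^n(1-\zeta^2)-\zeta\mu\,(-\zeta^2\mu)^n\Big]. \tag{5}$$

*Proof:* The rows of $B^{\mathsf T}/z_1$ are the linear forms
$$u_{a_0}+\zeta u_{b_0},\qquad u_{b_0}+\zeta u_{a_0}+\mu u_{a_n},$$
$$u_{a_i}+\zeta u_{b_i},\qquad u_{b_i}+\zeta u_{e_i},\qquad u_{e_i}+\zeta u_{a_i}+\mu u_{a_{i-1}}.$$
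The submatrix with indices $i\ge1$ is block triangular, and each of its $n$ diagonal blocks has determinant $1+\zeta^3$. Setting these $3n$ forms to zero gives $u_{a_i}=r\,u_{a_{i-1}}$, where $r=-\zeta^2\mu/(1+\zeta^3)$. The Schur complement on $(a_0,b_0)$ therefore has determinant $1-\zeta(\zeta+\mu r^n)$. Multiplying by $(1+\zeta^3)^n$ gives (5). ■

In particular $\det B(1,1,1)=\pm1$. Strict concavity determines the optimal rates. Every optimum saturates the bottlenecks, so invertibility of $B$ determines the path flows and then the prices. The optimum above is thus unique.

### B. Local laws

Let $F_m\ge0$ be the time that traffic takes from a source node to the $m$-th bottleneck of its route. Let $D_m>0$ be the time from the moment that link sets a price to the moment the source node acts on it. Put
$$T_m=F_m+D_m,\qquad \bar T=\max_mF_m+\max_mD_m.$$
Under (4) we have $F_m=(2m-1)\tau$ and $D_m=(2m-1)\sigma$.

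Write $\alpha_k$ for the fraction of commodity $k$ sent to copy $+$, and $\pi_k^\pm$ for the two path prices as seen by its source node. Sources may use any linearizable law driven by the average price, obtained from announcements or from packet marks. We assume the following near the optimum.

- **(A1)** Links with spare capacity keep price zero. The linearized laws of bottlenecks and routers are
$$\mathsf d_l(s)\,\delta p_l=\mathsf n_l(s)\,\delta y_l,\qquad \mathsf d_k(s)\,\delta\alpha_k=-\mathsf n_k(s)\,(\delta\pi_k^+-\delta\pi_k^-), \tag{6}$$
with nonzero real polynomials $\mathsf d,\mathsf n$ of any degree.
- **(A2)** The two copies of a bottleneck use the same law.
- **(A3)** Every law in (6) has integral action: $\mathsf d(0)=0$ and $\mathsf n(0)\ne0$.

Assumption (A2) holds for any protocol that does not depend on the names of the links. Assumption (A3) expresses exact optimality. A link must be able to rest at $y_l=c_l$ with whatever price the rest of the network requires. A router must be able to rest at whatever split is required when its two prices agree. Persistent errors must be corrected.

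The *anticipation time* of a law is
$$\nu=\mathsf n'(0)/\mathsf n(0).$$
It is unchanged when the gain is multiplied by a constant. The dual link law and gradient routing of [3] have $\nu=0$. The routing law of [5], which responds to $\pi+\nu\dot\pi$, has anticipation time $\nu$.

### C. Instability

We need one fact about entire functions, proved in the Appendix.

*Lemma 2:* Let $\chi(s)=Q_0(s)+\sum_jQ_j(s)e^{-s\theta_j}$ be a finite sum with real polynomials $Q_j$, where $Q_0\not\equiv0$ and $0<\theta_j\le\Theta$. If $\chi(0)\ne0$ and $\chi$ has no zero with positive real part, then $\chi'(0)/\chi(0)\ge-\Theta/2$.

*Theorem 3:* Assume (A1)–(A3), and suppose that the linearized system on $\mathcal G_n$ has no exponentially growing mode. Then the anticipation times of the $N$ routers and of the $N$ bottlenecks of one copy satisfy
$$\sum\nu\ \ge\ (-1)^n2^{n+1}(T_2-T_1)+(2n+1)T_2+(n+1)T_3-N\bar T/2. \tag{7}$$
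In particular, for the distance-vector timing (4) and even $n$,
$$\sum\nu\ \ge\ 2^{n+2}(\tau+\sigma). \tag{8}$$

*Proof:* Consider perturbations in which the source rates do not move and the two copies have opposite price deviations, $\delta p^-=-\delta p^+$. The average price of each commodity is then unchanged to first order, so the source equations are satisfied. By (A2), the equations of copy $-$ follow from those of copy $+$.

Put $B_f(s)=B(e^{-sF_1},e^{-sF_2},e^{-sF_3})$, and define $B_b(s)$ in the same way from the $D_m$. Then
$$\delta y^+=2B_f\,\delta\alpha,\qquad \delta\pi^+-\delta\pi^-=2B_b^{\mathsf T}\delta p^+.$$
Collect the polynomials of (6) in diagonal matrices $\mathsf D_L,\mathsf N_L$ for links and $\mathsf D_R,\mathsf N_R$ for routers. Every zero $s_0$ of
$$\chi(s)=\det\begin{pmatrix}\mathsf D_L&-2\mathsf N_LB_f\\ 2\mathsf N_RB_b^{\mathsf T}&\mathsf D_R\end{pmatrix}$$
gives a mode proportional to $e^{s_0t}$.

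Each term in the expansion of this determinant uses equally many entries of $\mathsf D_L$ and of $\mathsf D_R$, and these entries vanish at $s=0$. Hence
$$\chi(s)=4^N\det\mathsf N_L\,\det\mathsf N_R\,\det B_f\,\det B_b+O(s^2). \tag{9}$$
In particular $\chi(0)\ne0$.

Let $Q(\zeta,\mu)$ be the bracket in (5). At $(1,1)$ we have
$$Q=-(-1)^n,\qquad \frac{\partial_\zeta Q}{Q}=(-1)^n2^{n+1}+2n+1,\qquad\frac{\partial_\mu Q}{Q}=n+1.$$
Taking the logarithmic derivative of (9) at zero gives
$$\frac{\chi'(0)}{\chi(0)}=\sum\nu-(-1)^n2^{n+1}(T_2-T_1)-(2n+1)T_2-(n+1)T_3 .$$
The delays in $\chi$ are at most $N\bar T$. Since $D_m>0$, its undelayed part is $\det\mathsf D_L\det\mathsf D_R\not\equiv0$. Lemma 2 now gives (7).

Under (4), $(T_1,T_2,T_3,\bar T)=(1,3,5,5)(\tau+\sigma)$. The last three terms of (7) then add up to $(\tfrac72n+3)(\tau+\sigma)>0$, which gives (8). ■

*Corollary 4:* Fix a timing with $T_1\ne T_2$, such as (4). A protocol that satisfies (A1)–(A3), and whose anticipation times are at most polynomial in $n$, is linearly unstable on $\mathcal G_n$ for infinitely many $n$. This holds however its gains are chosen.

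*Proof:* Take $n$ large, with the parity that makes the first term of (7) positive. ■

The corollary covers every protocol in this class that selects its laws from capacities, degrees, hop counts, delays and local equilibrium values. These data take only finitely many values over the whole family $\{\mathcal G_n\}$.

Slowing a controller by rescaling its time axis multiplies its $\nu$ by the same factor. So a separation of time scales can succeed only if it is exponential. For example, $\mathcal G_{30}$ has 552 nodes. With $\tau+\sigma=1$ ms and dual link prices, (8) requires some router to have an anticipation time of more than twelve hours.

## IV. Prices posted in advance

Theorem 3 suggests giving all pairs of a router and a link the same round trip. This can be done with messages between neighbors only.

From now on we assume $U_k'\le1$. This is a choice of price unit whenever a bound on marginal utility is known. For logarithmic utilities it suffices to choose the unit so that $U_k'(x^{k*})<1$, and to replace $U_k'$ by $\min(U_k',1)$. This leaves the solutions unchanged.

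A link with $p_l^*>0$ lies on a path that carries flow. So, with $X^*=\sum_kx^{k*}$, (3) gives
$$0\le p_l^*\le1,\qquad\sum_lp_l^*c_l=\sum_Pf_P^*\rho_P^*\le X^*. \tag{10}$$

### A. Control laws

A node evaluates each next hop at the time its traffic will arrive there:
$$\pi_{ij}^d(t)=p_{ij}(t)+q_j^d(t+\tau_{ij}),\qquad q_i^d(t)=\sum_j\alpha_{ij}^d(t)\,\pi_{ij}^d(t),\qquad q_d^d=0. \tag{11}$$
With $q^k=q_{s(k)}^{d(k)}$, routers and sources follow
$$\dot\alpha_{ij}^d=\beta_i^d\,\alpha_{ij}^d\,(q_i^d-\pi_{ij}^d), \tag{12}$$
$$\dot x^k=\kappa_k\,x^k\,(U_k'(x^k)-q^k). \tag{13}$$
At time $t$, a link fixes the price that will apply at time $t+T$:
$$p_l(t+T)=\Big[\lambda_l(t)+2\Big(\frac{y_l(t)}{c_l}-1\Big)\Big]_0^2,\qquad 4T\dot\lambda_l(t)=p_l(t+T)-\lambda_l(t). \tag{14}$$
Here $[\cdot]_0^2$ denotes projection on $[0,2]$. Away from the bounds, $\dot\lambda_l=(y_l-c_l)/(2Tc_l)$ is the usual dual law, and the posted price is $\lambda_l+4T\dot\lambda_l$.

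An *admissible initial condition* consists of positive rates and splits, values $\lambda_l(0)\in[0,2]$, bounded nonnegative traffic in transit, and piecewise continuous prices in $[0,2]$ already posted for the interval $[0,T]$.

*Proposition 5:* The laws (11)–(14) can be computed causally, with each node sending one scalar signal per destination to its upstream neighbors. Every admissible initial condition gives a unique solution for all $t\ge0$. Rates and splits stay positive, and $\lambda_l,p_l\in[0,2]$.

*Proof:* Fix $d$, and let $R_i\le T$ be the largest round-trip time over paths from $i$ to $d$. We claim that at time $t$, node $i$ can compute $\alpha_i^d$ and $q_i^d$ up to time $t+T-R_i$. We use induction from the destination.

Node $i$ knows the prices of its own links up to $t+T$. From a next hop $j$ it has received $q_j^d$ up to time $t-\sigma_{ij}+T-R_j$. This is at least $t+T-R_i+\tau_{ij}$, which is what (11) needs. The claim follows.

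Let $\delta=\min_l\sigma_l>0$. The same induction shows that prices up to $t+T$ determine $\alpha_i^d,q_i^d$ up to $t+T-R_i+\delta$. They therefore determine all flows up to $t+\delta$, and then prices up to $t+T+\delta$. So the solution is built in steps of length $\delta$. The bounds on $\lambda_l$ and $p_l$ follow from (14). Rates and splits then have bounded logarithmic derivatives, so they stay positive and finite. ■

On $\mathcal G_n$ this protocol has $D_m=T-F_m$, so the exponential term in (7) vanishes.

In the rest of the paper we assume
$$0<\kappa_k,\ \beta_i^d\ \le\ \beta:=\frac1{16HT}, \tag{15}$$
and we fix a pair $(f^*,p^*)$ that satisfies (3).

### B. Basic relationships

Let $\theta_{Pl}\le T$ be the forward delay along $P$ from its source to the tail of $l$. For $P\in\mathcal P_k$ and $d=d(k)$, define
$$f_P(t)=x^k(t)\prod_{l\in P}\alpha_l^d(t+\theta_{Pl}),\qquad\rho_P(t)=\sum_{l\in P}p_l(t+\theta_{Pl}),\qquad g_P=U_k'(x^k)-\rho_P .$$
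Thus $f_P(t)$ is the rate of traffic that enters at time $t$ and will follow $P$, and $\rho_P(t)$ is the price it will meet. We have $\sum_{P\in\mathcal P_k}f_P=x^k$. Once the initial traffic has left the network, (1) and (2) give
$$y_l(t)=\sum_{P\ni l}f_P(t-\theta_{Pl}). \tag{16}$$
After moving the time origin forward by $2T$, we may assume that $f$ is positive and locally Lipschitz on $[-2T,\infty)$, and that (14) and (16) hold on $[-T,\infty)$.

Define $X=\sum_kx^k$, $I=\sum_P\dot f_P^2/f_P$, and
$$W(t)=\sum_k\frac1{\kappa_k}\Big(x^k-x^{k*}-x^{k*}\log\frac{x^k}{x^{k*}}\Big)+\sum_Pf_P^*\sum_{l=(i,j)\in P}\frac1{\beta_i^d}\log\frac1{\alpha_l^d(t+\theta_{Pl})}.$$
Terms multiplied by a zero optimal flow are read as zero. Every summand is nonnegative. Since $x-x^*-x^*\log(x/x^*)\ge x/2-x^*\log2$, (15) gives
$$W\ge8HTX-12HTX^*. \tag{17}$$

*Lemma 6:* Let $\beta_0$ be the smallest of the gains in (15). Then
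$$\dot W=\sum_P(f_P-f_P^*)g_P,\qquad\beta_0^2\sum_Pf_Pg_P^2\ \le\ I\ \le\ \beta\sum_P\dot f_Pg_P. \tag{18}$$

*Proof:* Fix $k$ and $t$, and draw $P\in\mathcal P_k$ with probability $f_P(t)/x^k(t)$. Equivalently, choose each hop using the splits in force when the traffic arrives at that node.

Put $\xi_0=U_k'(x^k)-q^k$ and $b_0=\kappa_k$. If the $r$-th link of $P$ is $l=(i,j)$, put $\xi_r=(q_i^d-\pi_{ij}^d)(t+\theta_{Pl})$ and $b_r=\beta_i^d$. After the end of the path put $\xi_r=0$ and $b_r=\beta$. The node prices in (11) telescope, and (12), (13) give the logarithmic derivative of $f_P$:
$$g_P=\sum_{r\ge0}\xi_r,\qquad\frac{\dot f_P}{f_P}=\sum_{r\ge0}b_r\xi_r .$$

For $r\ge1$, the first $r-1$ hops determine $b_r$, and by (11) the conditional mean of $\xi_r$ given these hops is zero. All cross terms therefore vanish, and
$$\sum_{\mathcal P_k}f_Pg_P^2=x^k\sum_r\mathbb E\,\xi_r^2,\qquad\sum_{\mathcal P_k}\dot f_Pg_P=x^k\sum_r\mathbb E\,b_r\xi_r^2,\qquad\sum_{\mathcal P_k}\frac{\dot f_P^2}{f_P}=x^k\sum_r\mathbb E\,b_r^2\xi_r^2 .$$
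This proves the inequalities.

The contribution of commodity $k$ to $\dot W$ is
$$(x^k-x^{k*})\xi_0-\sum_{\mathcal P_k}f_P^*\sum_{r\ge1}\xi_r=x^k\xi_0-\sum_{\mathcal P_k}f_P^*g_P .$$
Since $\mathbb E\,g_P=\xi_0$, this proves the identity. ■

Lemma 6 contains no delay terms. Posting prices in advance has moved the whole feedback delay into the links.

### C. A dissipation inequality for one link

Fix a link and drop its index. Put
$$u=y/c,\qquad\hat p(t)=p(t+T),\qquad w=(\hat p-\lambda)/2,\qquad\eta=u-1-w .$$
Then $\dot\lambda=w/(2T)$. By (14), $\eta>0$ only if $\hat p=2$, and $\eta<0$ only if $\hat p=0$. Write $\eta^\pm\ge0$ for the positive and negative parts of $\eta$. Define
$$M=\max_{0\le z\le2}\Big[z(u-1)-\tfrac14(z-\lambda)^2\Big],\qquad J(t)=\int_{t-T}^t\hat p,$$
$$V=T(\lambda-p^*)^2+2TM-J\,(u-1).$$

*Lemma 7:* We have $V\ge-Tp^{*2}-2Tu$, and
$$\dot V\le(p-p^*)(u-1)+Tp\,\dot u-\eta^+-p^*\eta^--w^2+E, \tag{19}$$
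where the function $E\ge0$ satisfies, for all $t\ge0$,
$$\int_0^tE\le\frac12\int_{-T}^tw^2+11T^2\int_{-T}^t\frac{\dot u^2}{u}. \tag{20}$$

*Proof:* Taking $z=0$ gives $M\ge-\lambda^2/4$. Also $(\lambda-p^*)^2-\lambda^2/2\ge-p^{*2}$ and $0\le J\le2T$. This proves the lower bound.

The maximum in $M$ is attained at $z=\hat p$, so $\dot M=\hat p\,\dot u+w^2/(2T)$. Moreover $\dot J=\hat p-p$, and
$$(\hat p-p^*)(u-1)=(\hat p-p^*)\eta+2w^2+(\lambda-p^*)w .$$
Substituting these in the derivative of $V$ gives
$$\dot V=(p-p^*)(u-1)+Tp\,\dot u-(\hat p-p^*)\eta-w^2+(2T\hat p-J-Tp)\,\dot u .$$
Since $p^*\le1$, we have $(\hat p-p^*)\eta\ge\eta^++p^*\eta^-$. Let $\omega(t)\le2$ be the oscillation of $\hat p$ on $[t-T,t]$. Then (19) holds with $E=2T\omega|\dot u|$.

To prove (20), put
$$v=\sqrt u,\qquad A(t)=\int_{t-T}^t|\dot v|,\qquad\Lambda(t)=\int_{t-T}^t|\dot\lambda| .$$
Because $\lambda\ge0$, we have $\hat p=2$ whenever $u\ge2$. So $\hat p$ depends on $u$ only through $\min(u,2)$, which is a $2\sqrt2$-Lipschitz function of $v$. Hence $\omega\le\Lambda+4\sqrt2A$.

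If $\omega(t)>0$, then $u<2$ somewhere in $[t-T,t]$, so $v(t)\le\sqrt2+A(t)$. In all cases, therefore,
$$\omega v\le\sqrt2\,\omega+2A\le\sqrt2\Lambda+10A,\qquad E=4T\omega v|\dot v|\le4T(\sqrt2\Lambda+10A)|\dot v| .$$

Let $\|\cdot\|$ be the norm of $L^2[-T,t]$. On $[0,t]$, the $L^2$ norms of $A$ and $\Lambda$ are at most $T\|\dot v\|$ and $\|w\|/2$ respectively. Thus
$$\int_0^tE\le2\sqrt2\,T\|w\|\|\dot v\|+40T^2\|\dot v\|^2\le\tfrac12\|w\|^2+44T^2\|\dot v\|^2 .$$
Since $4\dot v^2=\dot u^2/u$, this is (20). ■

No upper bound on the load was used. This is what makes the result below global.

## V. Global convergence with propagation delays

### A. The main estimate

Define the Lagrangian gap
$$G=U^*-\sum_kU_k(x^k)+\sum_Pf_P\rho_P^*-\sum_lp_l^*c_l .$$
By (3), $f^*$ maximizes the Lagrangian at prices $p^*$, so $G\ge0$. Every term of
$$\mathcal D=G+\sum_lp_l(c_l-y_l^*)+\sum_lc_l\Big(\eta_l^++p_l^*\eta_l^-+\tfrac12w_l^2\Big)$$
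is therefore nonnegative. Traffic in transit is accounted for by
$$\Phi(t)=\sum_P\sum_{l\in P}\int_{t-\theta_{Pl}}^t\Big[\big(f_P(s)+T\dot f_P(s)-f_P^*\big)\,p_l(s+\theta_{Pl})-\big(f_P(s)-f_P^*\big)\,p_l^*\Big]ds .$$
Our Lyapunov functional is
$$L=W+T\Big(U^*-\sum_kU_k(x^k)\Big)+\Phi+\sum_lc_lV_l .$$

*Proposition 8:* For every $t\ge T$,
$$\frac{W(t)}8+\int_0^t\big(\mathcal D+3HT^2I\big)\le C_0, \tag{21}$$
where
$$C_0=L(0)+14HTX^*+\frac12\int_{-T}^0\sum_lc_lw_l^2+11HT^2\int_{-2T}^0I .$$

*Proof:* Write $\frac d{dt}\sum_kU_k=\sum_P\dot f_P(g_P+\rho_P)$. Lemma 6 gives
$$\frac d{dt}\Big(W-T\sum_kU_k\Big)\le\sum_k(x^k-x^{k*})U_k'(x^k)-\sum_P(f_P+T\dot f_P-f_P^*)\rho_P-16HT^2I .$$
By (16),
$$\dot\Phi=\sum_P\big[(f_P+T\dot f_P-f_P^*)\rho_P-(f_P-f_P^*)\rho_P^*\big]-\sum_l\big[(p_l-p_l^*)(y_l-y_l^*)+Tp_l\dot y_l\big].$$
By (3),
$$(p_l-p_l^*)(y_l-y_l^*)=(p_l-p_l^*)(y_l-c_l)+p_l(c_l-y_l^*).$$
Concavity gives $(x^k-x^{k*})U_k'(x^k)\le U_k(x^k)-U_k(x^{k*})$. Adding (19) with weights $c_l$, we obtain
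$$\dot L\le-\mathcal D-\frac12\sum_lc_lw_l^2-16HT^2I+\sum_lc_lE_l .$$

By (16) and the Cauchy–Schwarz inequality,
$$c_l\frac{\dot u_l^2}{u_l}=\frac{\dot y_l^2}{y_l}\le\sum_{P\ni l}\frac{\dot f_P^2}{f_P}(t-\theta_{Pl}).$$
Each path has at most $H$ links, so $\sum_lc_l\int_{-T}^t\dot u_l^2/u_l\le H\int_{-2T}^tI$. Integrating and using (20),
$$L(t)+\int_0^t\big(\mathcal D+5HT^2I\big)\le C_0-14HTX^*. \tag{22}$$

It remains to bound $L(t)$ from below. Let $K_P=\int_{t-T}^t\dot f_P^2/f_P$ and $K=\sum_PK_P$. For $s\in[t-T,t]$,
$$\big(\sqrt{f_P(s)}-\sqrt{f_P(t)}\big)^2\le TK_P/4, \tag{23}$$
and so $f_P(s)\le2f_P(t)+TK_P/2$.

Thus $\sum_ly_l\le H(2X+TK/2)$. Lemma 7 and (10) give
$$\sum_lc_lV_l\ge-TX^*-4HTX-HT^2K .$$
Next, $f_P+T\dot f_P\ge-T^2\dot f_P^2/(4f_P)$. So the integrand of $\Phi$ is at least $-T^2\dot f_P^2/(2f_P)-2f_P^*-f_P$, and
$$\Phi\ge-2HTX^*-2HTX-HT^2K .$$
Finally, $U^*-\sum_kU_k\ge-X$ because $U_k'\le1$. Adding these bounds and using (17),
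$$L\ge W-7HTX-3HTX^*-2HT^2K\ge\frac W8-14HTX^*-2HT^2K .$$
For $t\ge T$ we have $K\le\int_0^tI$, so (22) gives (21). ■

### B. Convergence

*Theorem 9:* Consider any network as in Section II, with $U_k'\le1$ and gains satisfying (15). For every admissible initial condition, the solution of (1), (2), (11)–(14) has the following properties.

1. The path flows $f(t)$ converge to the set of solutions of Problem 1.
2. The cumulative overload $\int_s^t(y_l-c_l)$ is bounded above, uniformly in $s\le t$.
3. Suppose that the optimal flow $f^*$ is unique. Suppose also that the equations $\sum_{l\in P}p_l=U_k'(x^{k*})$ for $P\in\mathcal P_k$ with $f_P^*>0$, and $p_l=0$ for $y_l^*<c_l$, have only the solution $p^*$. Then $p(t)\to p^*$.

*Proof:* By (21), $W$ is bounded, and $\mathcal D$ and $I$ are integrable. By (17), $f$ is bounded. Its logarithmic derivatives are bounded, so $f,y,\lambda,p,w,\eta$ are Lipschitz on $[0,\infty)$. Thus $\mathcal D$ is uniformly continuous, and $\mathcal D\to0$ by Barbalat's lemma [21]. By (23), $f(t-\theta)-f(t)\to0$ uniformly in $\theta\in[0,T]$.

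Let $\bar f$ be a limit point of $f(t)$, with rates $\bar x$ and link loads $\bar y$. By (16), $y(t)\to\bar y$ along the same sequence of times. We have $u_l-1=w_l+\eta_l$, and $w_l$, $\eta_l^+$, $p_l^*\eta_l^-$ all tend to zero. Hence $\bar y_l\le c_l$ and $p_l^*(c_l-\bar y_l)=0$. Now $G\to0$ gives $\sum_kU_k(\bar x^k)=U^*$. This proves the first claim.

For the second claim, when $0\le s\le t$,
$$\int_s^t(y_l-c_l)=c_l\int_s^t(w_l+\eta_l)\le2Tc_l\big(\lambda_l(t)-\lambda_l(s)\big)+c_l\int_s^t\eta_l^+\le4Tc_l+C_0 .$$
The initial interval removed by the shift of origin adds at most a constant.

For the third claim, note that $w_l\to0$ implies $\hat p_l-\lambda_l\to0$ and $\dot\lambda_l\to0$. So $p(t+\theta)-p(t)\to0$ uniformly in $\theta\in[0,T]$. If $y_l^*<c_l$, then $\mathcal D\to0$ gives $p_l\to0$.

If $f_P^*>0$, the bound on $W$ keeps $x^k$ and every split along $P$ away from zero. Hence $f_P$ stays away from zero. By (18), $g_P^2$ is integrable, and it is uniformly continuous, so $g_P\to0$. Since $x^k\to x^{k*}$, every limit point of the bounded function $p(t)$ solves the stated equations. It therefore equals $p^*$. ■

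All three conclusions apply to the networks $\mathcal G_n$. The protocol uses $H=7$ and $T=7(\tau+\sigma)$ for every $n$.

### C. Convergence time

A *cold start* is an initial condition in which:

- $\lambda_l=0$ for $t\le0$, and $p_l=0$ for $t\le T$;
- for $t\le0$, the splits are uniform and the rates are constant and positive;
- the resulting loads respect the capacities, and $X(0)\le X^*$.

Let $\Delta$ be the largest number of next hops at a node. Let $\Gamma\ge1$ satisfy $x^{k*}\le\Gamma x^k(0)$ for all $k$.

*Theorem 10:* In the setting of Theorem 9, let all gains equal $1/(16HT)$, and use a cold start. For each $0<\epsilon\le1$, the inequalities
$$\sum_kU_k(x^k(t))\ge U^*-3\epsilon X^*,\qquad\sum_l\big(y_l(t)-(1+\epsilon)c_l\big)^+\le\epsilon X^*$$
hold for all $t\ge0$ outside a set of total length at most
$$\frac{16HT\,(H\log\Delta+\log\Gamma+2)}{\epsilon^2}. \tag{24}$$

*Proof:* For $t\le0$, $f_P(t)$ involves only splits computed from prices at times up to $T$, and these prices are zero. So $f$ is constant for $t\le0$. Equations (14) and (16) hold there as well, with $w=0$. No shift of the time origin is needed, and the integrals in $C_0$ vanish.

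We have $W(0)\le16HTX^*(\log\Gamma+H\log\Delta)$. Each of the other three terms of $L(0)$ is at most $TX^*$, by $U_k'\le1$ and (10). Hence
$$C_0\le16HTX^*(H\log\Delta+\log\Gamma+2).$$

Let $K(t)=\int_{t-T}^tI$ and $Z=\mathcal D+HTK/4$. By (21), $\int_0^\infty Z\le C_0$. So $Z\le\epsilon^2X^*$ outside a set whose length is at most (24). We show that both inequalities hold when $Z\le\epsilon^2X^*$.

Since $|w|\le\epsilon+w^2/(4\epsilon)$,
$$1-\epsilon-\frac{w_l^2}{4\epsilon}-\eta_l^-\ \le\ u_l\ \le\ 1+\epsilon+\frac{w_l^2}{4\epsilon}+\eta_l^+ . \tag{25}$$
The upper bound gives $\sum_l(y_l-(1+\epsilon)c_l)^+\le Z/\epsilon$.

By (23), $f_P(t)\ge(1-\epsilon)f_P(t-\theta_{Pl})-TK_P/(4\epsilon)$. Multiply by $p_l^*\le1$ and sum over $P$ and $l\in P$:
$$\sum_Pf_P\rho_P^*\ge(1-\epsilon)\sum_lp_l^*y_l-\frac{HTK}{4\epsilon}.$$
Combining this with the lower bound in (25) and with (10),
$$U^*-\sum_kU_k=G+\sum_lp_l^*c_l-\sum_Pf_P\rho_P^*\le2\epsilon X^*+\frac Z\epsilon . \qquad■$$

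The numbers of nodes, links and commodities, and the capacities, affect (24) only through $H$, $T$, $\log\Delta$ and $\log\Gamma$.

## VI. Practical implementation issues

The protocol sends one scalar signal per destination over each link, as (4) does. The difference is that each value carries the time at which it will apply. A node stores a schedule covering at most $T$ time units. It needs the common constants $H$ and $T$, the price unit, and the capacities and forward delays of its own links. Return delays enter only through the bound $T$.

The results have the following limits.

- *Forward delays must be exact.* Suppose each node makes the same error $\delta\ne0$ in the time shift of (11). Then $|T_2-T_1|=2|\delta|$ on $\mathcal G_n$, and Corollary 4 applies to our protocol too. More generally, (7) shows that a mismatch of round trips limits the $n$ that can be stabilized to roughly the logarithm of the ratio of anticipation time to mismatch.
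- *Delays are constant.* Queueing delay is not modeled, so $c_l$ is best read as a virtual capacity below the physical one.
- *Theorem 3 gives no growth rate.* The unstable mode may be very slow, and the theorem does not exclude good approximate performance. It also does not apply to barrier formulations, whose link laws have no integral action.

## VII. Conclusions and Future work

For node-based multipath control, the timing of prices decides whether exact optimality can be combined with scalable stability. Under distance-vector timing, linearizable symmetric laws with integral action need exponentially long anticipation times. When prices are posted one round trip ahead, simple laws converge globally under the assumptions of Theorem 9, with gains set by the hop count and the round-trip time.

Three extensions remain open: delays that vary with the queues, sampled and noisy announcements, and forwarding graphs with cycles but no hop counter.

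## Appendix: proof of Lemma 2

The function $\chi$ is entire of order at most one. Let $s_j$ be its zeros, with multiplicity, and put $c=\chi'(0)/\chi(0)$. Hadamard's theorem [23] gives
$$\chi(s)=\chi(0)\,e^{cs}\prod_j(1-s/s_j)\,e^{s/s_j}.$$
By hypothesis, $a_j=-\operatorname{Re}(1/s_j)\ge0$. For real $r>0$,
$$|1-r/s_j|^2=1+2ra_j+\frac{r^2}{|s_j|^2}\le e^{2ra_j}\Big(1+\frac{r^2}{|s_j|^2}\Big).$$
Therefore
$$\log\Big|\frac{\chi(r)}{\chi(0)}\Big|\le cr+\frac12\sum_j\log\Big(1+\frac{r^2}{|s_j|^2}\Big). \tag{26}$$

Let $m(t)=\sum_j\log^+(t/|s_j|)$. There are constants $C,C'$ such that
$$|\chi(s)|\le C(1+|s|)^{C'}e^{\Theta\max(0,-\operatorname{Re}s)}.$$
Jensen's formula [23] then gives $m(t)\le\Theta t/\pi+O(\log(2+t))$. Integrating by parts for each zero,
$$\frac12\sum_j\log\Big(1+\frac{r^2}{|s_j|^2}\Big)=\int_0^\infty\frac{2r^2t}{(t^2+r^2)^2}\,m(t)\,dt\le\frac{\Theta r}2+O(\log r)$$
as $r\to\infty$.

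For large $r$, $\chi(r)$ is a nonzero polynomial plus exponentially small terms. So the left side of (26) is $o(r)$. Dividing by $r$ and letting $r\to\infty$ gives $c\ge-\Theta/2$. ■
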